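# Sharp Risk Exponents for Sparse-Plus-Smooth Reconstruction from Noisy Local Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite model of Debarre, Aziznejad, and Unser reconstructs a 1D signal as the sum of a total-variation-regularized component and a Tikhonov-regularized component. We ask whether it recovers a sum as accurately as each penalty recovers its own summand. We consider the operators $\mathrm D$ and $\mathrm D^m$ with $m\ge2$, and $M$ local averages in unit-variance Gaussian noise, with the squared error measured on these averages. Suppose that each summand can be recovered with risk $d$, where $\log^2M\lesssim d\lesssim M^{1/3}$. We prove that the worst-case risk of the optimally tuned composite model is $d^{(12m-3)/(8m-1)}$, up to powers of $\log M$. The exponent is $7/5$ for $m=2$. The lower bound is attained by a monotone staircase plus a smooth bump, and it holds even when both parameters are tuned with access to the ground truth. We also treat unequal risks, and we show that one jump in generic position slows the recovery of a fixed, compactly supported smooth signal by a power of $M$.

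## 1 Introduction

When a signal is reconstructed from noisy linear measurements, the choice of regularizer determines which signals are recovered accurately. Total variation (TV) is effective for signals with few jumps. A Tikhonov penalty on a higher derivative is effective for smooth signals. For a signal with both features, it is natural to use one component of each kind.

### 1.1 The Composite Model

Debarre, Aziznejad, and Unser [1] formulated this approach in the continuous domain. For the operators $\mathrm D$ and $\mathrm D^m$ and a forward model $\boldsymbol\nu$, their problem is

$$
\min_{s_1,s_2}\ \tfrac12\|\boldsymbol\nu(s_1+s_2)-\mathbf y\|_2^2+\lambda\|\mathrm Ds_1\|_{\mathcal M}+\tfrac\mu2\|\mathrm D^ms_2\|_{L_2}^2. \tag{1}
$$

They prove a representer theorem and derive a spline discretization. Their evidence for the accuracy of the model is an experiment with $m=2$, in which both parameters are tuned against the ground truth.

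Let $R_1$, $R_2$, and $R$ be the optimally tuned risks of the sparse-only, smooth-only, and composite models. The natural guarantee to add to [1] would be

$$
R(f_1+f_2)\lesssim R_1(f_1)+R_2(f_2), \tag{2}
$$

possibly with logarithmic factors. It would say that the two penalties do not interfere.

### 1.2 Our Contribution

We show that (2) fails polynomially for every $m\ge2$, already when $\boldsymbol\nu$ consists of $M$ local averages. For this forward model, we determine the best inequality that can replace it. For instance, let $m=2$, $R_i(f_i)\le d_i$, and $M\gtrsim(d_1+d_2)^3$. Up to powers of $\log M$,

$$
R(f_1+f_2)\lesssim\max\left\{d_1,\ d_1^{3/16}d_2^{9/8},\ d_1^{4/5}d_2^{3/5}\right\}.
$$

This bound is attained, again up to logarithms, whenever one of the last two terms dominates and $d_1\gtrsim\log^2M$. The upper bound requires no structural assumption on $f_1$ or $f_2$. The lower bound holds for all $(\lambda,\mu)$ simultaneously, so no parameter-selection rule avoids it.

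The loss also affects fixed signals. For $m=2$, a smooth bump alone is recovered with mean-square error $O(M^{-8/9})$. After one jump is added at a generic position, the best possible rate becomes $M^{-7/8}$, up to logarithms. Finally, a nonconvex estimator satisfies the additive bound up to logarithms, so the loss is due to Problem (1) itself.

### 1.3 Related Works

Composite TV–Tikhonov models were used in discrete settings before [1], for example in [2]. Further work gives general representer theorems [3], a decoupling of the two components [4], and other estimators for jumps on a smooth background [5, 6].

The closest statistical result is that of van de Geer and Muro [7]. They show that a doubly penalized additive model estimates each component as fast as if the other were known. Their incoherence assumption excludes two components that depend on the same variable. Upper bounds for other infimal convolutions appear in [8, 9]. The negative results of [10] concern several penalties applied to one signal. We know of no earlier determination of the worst-case risk of (1) in terms of the risks of its components.

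Each penalty has known limitations of its own: TV can be suboptimal on piecewise-constant signals [11], and quadratic regularization saturates [12]. These effects are already included in $R_1$ and $R_2$, and the loss found here comes on top of them. Rice's observation that partial splines may require undersmoothing [13] is a precursor of the single-jump effect.

We borrow three ideas. The first is the description of TV solutions by their integrated residual [14]. The second is the use of interpolating certificates with noise-dependent weights [15, 16]. The third is the compact-support phenomenon for higher-order variational problems with an $L_1$ term [17, 18], of which Lemma 3 is a stable version.

### 1.4 Outline

Section 2 introduces the setting, and Section 3 states the two main theorems. Section 4 analyzes the non-composite models. Section 5 derives consequences. The main theorems are proved in the appendices.

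## 2 Preliminaries

### 2.1 Forward Model and Risks

Fix $m\ge2$ and set $p=m-1$. The *nodes* $j/M$ divide $[0,1]$ into $M\ge m$ *bins* $I_j$. We observe

$$
y_j=\nu_j(f)+\varepsilon_j,\qquad \nu_j(f)=\sqrt M\int_{I_j}f, \tag{3}
$$

where the $\varepsilon_j$ are independent standard Gaussian variables. Other noise levels are obtained by rescaling $f$.

Problem (1) has a solution $(\hat s_1,\hat s_2)$ by [1, Theorem 1]. Extending the components outside $[0,1]$ by constants and by polynomials of degree less than $m$, respectively, costs nothing. We therefore work in $BV(0,1)\times H^m(0,1)$.

Let $\hat s=\hat s_1+\hat s_2$. By strict convexity of the data term, all solutions have the same *loss*

$$
\mathcal L(\lambda,\mu)=\|\boldsymbol\nu(\hat s-f)\|_2^2.
$$

We set $R(f)=\inf_{\lambda,\mu>0}\mathbb E\,\mathcal L(\lambda,\mu)$. The risks $R_1$ and $R_2$ are defined in the same way, with the constraints $s_2=0$ and $s_1=0$, respectively. Since $\mathcal L\le\|\hat s-f\|_{L_2(0,1)}^2$, our lower bounds also hold for the continuous-domain error.

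We use the following notation.

- The norm $\|\cdot\|$ is that of $L_2(0,1)$, and $\|\cdot\|_J$ is that of $L_2(J)$.
- A *grid interval* is an interval whose endpoints are nodes.
- $V$ is the space of functions that are constant on each bin, and $P$ is the orthogonal projector onto $V$.
- $\mathcal G$ is the space of continuous functions that are affine on each bin, and $\mathcal I$ is nodal interpolation into $\mathcal G$.
- Positive constants $c,C$ depend only on $m$, unless stated otherwise.

Set $\xi=\sqrt M\sum_j\varepsilon_j\mathbf 1_{I_j}$ and $W(x)=\int_0^x\xi$. Let $Z$ be the maximum of $|J|^{-1/2}|\int_J\xi|$ over all grid intervals. A union bound gives $\mathbb P(Z>t)\le M^2\exp(-t^2/2)$. In particular,

$$
\mathbb P(Z>Z_0)\le M^{-6},\qquad Z_0=4\sqrt{\log M}. \tag{4}
$$

### 2.2 Optimality Conditions and Certificates

Define

$$
e=P(\hat s-f),\qquad q(x)=\int_0^x(e-\xi),
$$

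so that $\mathcal L=\|e\|^2$. Adding a constant to $\hat s$ shows that $q(1)=0$. Hence, $\langle\xi-e,\phi\rangle=\int q\,\mathrm D\phi$ for all $\phi\in BV(0,1)$. The optimality conditions for the two components are

$$
|q|\le\lambda,\qquad q=\pm\lambda\ \text{ on the support of }(\mathrm D\hat s_1)_\pm, \tag{5}
$$

$$
\mu\langle\hat s_2^{(m)},\phi^{(m)}\rangle=\langle\xi-e,\phi\rangle=\int q\phi'\qquad(\phi\in H^m). \tag{6}
$$

Condition (5) also holds for the sparse-only model. It implies that $\|e\|\le\|\xi\|+2\lambda M$. By (4) and the Cauchy–Schwarz inequality, the event $Z>Z_0$ thus contributes at most $C$ to the risk whenever $\lambda\le2Z_0$.

A *certificate* for $t_1\in V$ is a function $\tilde q\in\mathcal G$ that vanishes at $0$ and $1$, satisfies $|\tilde q|\le\lambda$, and equals $\lambda$ times the sign of the jump at each jump of $t_1$. We also define

$$
\|h\|_*=\sup\left\{\textstyle\int h\psi:\ \psi\in H^p,\ \|\psi^{(p)}\|\le1\right\}.
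$$

**Proposition 1 (Certificate inequality).** *Let $\tilde q$ be a certificate for $t_1\in V$. Let $t_2\in H^m$ and $z\in V$ satisfy*

$$
\langle t_2^{(m)},\phi^{(m)}\rangle=\langle z,\phi\rangle\qquad(\phi\in H^m), \tag{7}
$$

*and set $q_2(x)=-\mu\int_0^xz$. Then*

$$
\|e\|^2\le C\left(\|P(f-t_1-t_2)\|^2+\|\xi+\tilde q'\|^2+\mu^{-1}\|\tilde q-q_2\|_*^2\right).
$$

*For the sparse-only model, this holds with $t_2=0$ and without the last term.*

*Proof.* Let $\delta_i=\hat s_i-t_i$. By (5), $\int(q-\tilde q)\,\mathrm D\delta_1\ge0$. By (6) and (7), $\int(q-q_2)\delta_2'=\mu\|\delta_2^{(m)}\|^2$. Therefore,

$$
\int(q-\tilde q)\,\mathrm D(\delta_1+\delta_2)\ge\mu\|\delta_2^{(m)}\|^2-\|\tilde q-q_2\|_*\|\delta_2^{(m)}\|\ge-\frac{\|\tilde q-q_2\|_*^2}{4\mu}.
$$

The left-hand side equals $-\langle e-\xi-\tilde q',\,e+P(f-t_1-t_2)\rangle$, and Young's inequality concludes. In the sparse-only model, $\delta_2=0$. ∎

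**Lemma 1 (Noise envelope).** *Let $q_0\in\mathcal G$ satisfy $|q_0(x)-q_0(x')|\le H|x-x'|^{1/2}$ for all nodes $x,x'$. Let $X'$ be a set of $n$ nodes that contains $0$ and $1$, and let $\bar q$ be the piecewise-linear interpolant of $q_0$ at $X'$. With $\Theta=\mathcal I[2H\operatorname{dist}(\cdot,X')^{1/2}]$, we have*

$$
|q_0-\bar q|\le\Theta,\qquad \|\bar q'\|^2+\|\Theta'\|^2\le CH^2n\log M.
$$

*Proof.* At a node $x$, both $q_0$ and $\bar q$ differ by at most $H\operatorname{dist}(x,X')^{1/2}$ from their common value at the nearest point of $X'$. Each gap of $X'$ contributes at most $H^2$ to $\|\bar q'\|^2$, and at most $CH^2\sum_{k\le M}1/k$ to $\|\Theta'\|^2$. ∎

### 2.3 Critical Scales

For $K\ge1$ and $A>0$, define

$$
E(K,A)=\max\left\{K^{\frac{2m-1}{4m^2}}A^{\frac1{2m}},\ K^{\frac{8m-4}{8m-1}}A^{\frac2{8m-1}}\right\}.
$$

Let $w>0$ be the unique solution of the second equality below. Direct substitution gives

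$$
E=\frac{A^2w^{4m-1}}{K^2}=\max\left\{\frac{K^{1/m}}w,\ \frac K{\sqrt w}\right\}. \tag{8}
$$

Set $\lambda_*=\sqrt{Ew}/K$. If $A^2\ge K^3$, then $w\le(K^3/A^2)^{1/(4m)}\le1$, and (8) yields

$$
\max\left\{\frac1w,\frac K{\sqrt w}\right\}\le E\le\frac Kw,\qquad E^3w^{3-4m}\le A^2\le E^{4m}, \tag{9}
$$

$$
\lambda_*=\max\{E^{-1/2},AE^{-2m}\}\le1,\qquad \lambda_*Aw^{2m-1}=E. \tag{10}
$$

For the first identity in (10), note that $\lambda_*\sqrt E=E/(K/\sqrt w)$ and $\lambda_*/A=(K^{1/m}/w)^{-2m}$.

## 3 Risk of the Composite Model

The interference between the two components is described by

$$
\Psi(d_1,d_2)=E\big(d_1,d_2^{2m+1/2}\big)=\max\left\{d_1^{\frac{2m-1}{4m^2}}d_2^{\frac{4m+1}{4m}},\ d_1^{\frac{8m-4}{8m-1}}d_2^{\frac{4m+1}{8m-1}}\right\}.
$$

For $d_1,d_2\ge1$, we have $\Psi\ge d_2$. We have $\Psi\ge d_1$ exactly when $d_1\le d_2^{(4m+1)/3}$. On the diagonal, $\Psi(d,d)=d^{(12m-3)/(8m-1)}\le d^{3/2}$.

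**Theorem 1 (Sharp risk exponents).** *Let $m\ge2$ and consider the measurements (3). There are $c,C>0$ such that the following holds whenever $d_1,d_2\ge1$ and $M\ge C(d_1+d_2)^3$.*

1. *If $f_1,f_2\in L_2(0,1)$ satisfy $R_1(f_1)\le d_1$ and $R_2(f_2)\le d_2$, then*
$$
R(f_1+f_2)\le C(\log M)^4\max\{d_1,\Psi(d_1,d_2)\}.
$$

2. *Suppose also that $C\log^2M\le d_1\le d_2^{(4m+1)/3}$. Then there are a nondecreasing step function $f_1$ and a function $f_2\in C_c^\infty(0,1)$, with $R_1(f_1)\le d_1$ and $R_2(f_2)\le d_2$, such that the loss for $f=f_1+f_2$ satisfies*
$$
\inf_{\lambda,\mu>0}\mathcal L(\lambda,\mu)\ge c(\log M)^{-2}\,\Psi(d_1,d_2)
$$
*with probability at least $0.9$.*

The second item comes from an explicit family of signals, for which the lower bound has no logarithmic loss.

**Theorem 2 (Staircase lower bound).** *Let $m\ge2$ and consider the measurements (3). Fix $g\in C^{2m}[0,1]$ and $x_0\in(0,1)$ such that*

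$$
|g^{(2m-1)}(x_0)|<\|g^{(2m-1)}\|_\infty. \tag{11}
$$

*Fix also a neighborhood $\Omega$ of $x_0$ and an integer $K_0\ge0$. There are $c,C>0$, depending only on these data, with the following property.*

*Let $K\ge1$ be an integer, let $A>0$, let $E,w$ be given by (8), and let $M\ge CE^2$. Let $f_1$ be a step function with at most $K+K_0$ jumps that is nondecreasing on $\Omega$. Suppose that it jumps by at least $E^2$ at each point $x_j=x_0+jw/K$, $0\le j<K$. Then, for $f=f_1+Ag$,*

$$
\mathbb P\left(\inf_{\lambda,\mu>0}\mathcal L(\lambda,\mu)\ge cE\right)\longrightarrow1\qquad\text{as }A^2/K^3\to\infty,
$$

*uniformly in $K$, $M$, and $f_1$.*

Theorem 2 is proved in Appendix A, and Theorem 1 in Appendix B.

Informally, a loss below $E$ requires $\lambda\gtrsim E^{-1/2}$ and $\mu\gtrsim E^{-2m}$, or else the noise is fitted. It also requires $\lambda\gtrsim\mu A$, or else the sparse component absorbs part of $Ag$. Together, these conditions force $\lambda\gtrsim\lambda_*$.

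Next, $q$ must reach $\lambda$ at each of the $K$ jumps. In the sparse-only model, it can stay near $\lambda$ between them. In the composite model, (6) would then bend the smooth component in a way that the sparse one cannot compensate. The resulting oscillations of $q$ cost about $\lambda_*^2K^2/w=E$.

## 4 Non-Composite Models

We first extract structure from the sole assumption that a risk is small. We then bound the risks of the signals used in our examples.

### 4.1 Sparse Component

**Proposition 2 (Signals with small TV risk).**

1. *Suppose that $R_1(f_1)\le d_1$, with $1\le d_1\le M/9$. There is $t_1\in V$ with at most $Cd_1\log M$ jumps and $\|Pf_1-t_1\|^2\le Cd_1$. It has a certificate $\lambda\sigma$, with $\sigma$ independent of $\lambda$, such that $\|\sigma'\|\le Cd_1\log M$.*

2. *Suppose that $f_1$ is a step function with at most $K\ge1$ jumps, and that $Pf_1$ has a certificate $\lambda\sigma$. Then $R_1(f_1)\le C(K+\|\sigma'\|^2)\log^2M$.*

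*Proof.* For the first item, choose $\lambda_0$ with risk at most $2d_1$. Since $P$ does not increase the total variation, $\hat t=P\hat s_1$ is a solution, and it is the one-dimensional fused lasso. Let $N$ be its number of constant pieces. The degrees-of-freedom formula of Tibshirani and Taylor [19] states that $\mathbb E\langle\xi,\hat t\rangle=\mathbb EN$ for unit-variance Gaussian noise.

Let $(\tilde t,\tilde N)$ be computed from an independent copy of the noise. Then

$$
\mathbb EN=\mathbb E\langle\xi,\hat t-\tilde t\rangle\le\mathbb E\left[Z(N+\tilde N)^{1/2}\|\hat t-\tilde t\|\right]\le C(d_1\log M\cdot\mathbb EN)^{1/2}.
$$

The last step uses the Cauchy–Schwarz inequality, the tail bound for $Z$, and $1\le N\le M$. Thus, $\mathbb EN\le Cd_1\log M$.

Next, take $n=\lceil8d_1\rceil$ disjoint grid intervals of length at least $1/(2n)$. Let $\Pi$ project onto the span of their indicators. By (5), $\|\Pi(\xi-e)\|\le\sqrt8\lambda_0n$. Since $\mathbb E\|\Pi\xi\|^2=n$, we obtain $\sqrt n\le\sqrt{2d_1}+\sqrt8\lambda_0n$, and hence $\lambda_0\ge cd_1^{-1/2}$.

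By Markov's inequality, some realization satisfies $Z\le Z_0$, $N\le Cd_1\log M$, and $\|e\|^2\le Cd_1$. Let $t_1$ be the corresponding $\hat t$. Let $\sigma$ interpolate $q/\lambda_0$ linearly between $0$, the jumps of $t_1$, and $1$. Then $\lambda_0\sigma'$ is the projection of $e-\xi$ onto the functions that are constant on the pieces of $t_1$. Therefore,

$$
\lambda_0\|\sigma'\|\le\|e\|+Z_0\sqrt N\le C\sqrt{d_1}\log M.
$$

For the second item, take $\lambda=2Z_0$ and work on the event $Z\le Z_0$. Apply Lemma 1 to $q_0=-W$, with $X'$ consisting of $0$, $1$, and the at most $2K$ jumps of $Pf_1$. Then

$$
\tilde q=q_0-\bar q+\mathcal I[\sigma(\lambda-\Theta)]
$$

is a certificate for $Pf_1$. It satisfies $\|\xi+\tilde q'\|\le\|\bar q'\|+\|\Theta'\|+\lambda\|\sigma'\|$, and Proposition 1 concludes. ∎

### 4.2 Smooth Component

For $v\in V$, let $Tv$ minimize $\|\phi^{(m)}\|$ subject to $P\phi=v$. Define the positive-semidefinite operator $Q$ on $V$ by $\langle Qv,v\rangle=\|(Tv)^{(m)}\|^2$. By minimality,

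$$
\langle(Tv)^{(m)},\phi^{(m)}\rangle=\langle Qv,\phi\rangle\qquad(\phi\in H^m). \tag{12}
$$

With $S=(I+\mu Q)^{-1}$, the smooth-only model has risk $\|(I-S)Pf\|^2+\operatorname{tr}S^2$.

The eigenvalues $\rho_1\le\dots\le\rho_M$ of $Q$ obey the usual smoothing-spline estimates

$$
\rho_j\le Cj^{2m},\qquad \rho_{mn+1}\ge cn^{2m}. \tag{13}
$$

For the first, apply the min–max principle to the projections of $j$ nonnegative bumps on disjoint grid intervals of length at least $1/(2j)$. For the second, let $v$ be orthogonal to the piecewise polynomials of degree less than $m$ on $n$ equal intervals. Then $\|v\|^2=\langle v,Tv\rangle\le Cn^{-m}\|v\|\,\|(Tv)^{(m)}\|$.

**Proposition 3 (Signals with small Tikhonov risk).**

1. *Suppose that $R_2(f_2)\le d_2$, with $1\le d_2\le M/9$. There are $t_2,z$ that satisfy (7), with $\|P(f_2-t_2)\|^2\le2d_2$ and $\|z\|\le Cd_2^{2m+1/2}$. Moreover, $Pf_2$ is within squared distance $8d_2$ of the span of the first $\lfloor8d_2\rfloor$ eigenvectors of $Q$.*

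2. *If $g\in C_c^\infty(0,1)$ and $A\ge1$, then $R_2(Ag)\le C_gA^{2/(4m+1)}$.*

*Proof.* Choose $\mu$ with risk at most $2d_2$. The variance term shows that at most $8d_2$ eigenvalues satisfy $\mu\rho_j\le1$. The bias term then gives the last assertion of the first item, and (13) gives $\mu^{-1}\le Cd_2^{2m}$. Take $t_2=TSPf_2$ and $z=QSPf_2=\mu^{-1}(I-S)Pf_2$.

For the second item, a polynomial of degree less than $m$ is determined by its means on $m$ consecutive bins. Local Taylor approximation and (13) therefore give

$$
\|Tv\|\le C\left(\|v\|+M^{-m}\|(Tv)^{(m)}\|\right)\le C\|v\|.
$$

Integrating by parts in (12), we obtain $\|QPg\|\le C\|g^{(2m)}\|$. The risk is thus at most $C_g\mu^2A^2+C(1+\mu^{-1/(2m)})$. Take $\mu=A^{-4m/(4m+1)}$. ∎

## 5 Consequences

### 5.1 Fixed Signals

Observing the bin averages of a fixed signal $h$ in unit-variance noise corresponds to $f=\sqrt Mh$ in (3). The mean-square error is then $\mathcal L/M$.

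**Corollary 1 (Effect of one jump).** *Let $h=h_1+g$, where $g\in C_c^\infty(0,1)$ and $h_1$ is a step function with a jump at a point $x_0$ that satisfies (11). As $M\to\infty$, the following holds, with constants depending on $h_1$ and $g$.*

- *The sparse-only model recovers $h_1$ with expected mean-square error $O(M^{-1}\log^2M)$.*
- *The smooth-only model recovers $g$ with expected mean-square error $O(M^{-4m/(4m+1)})$.*
- *With probability tending to one, the composite model has mean-square error at least $cM^{-(4m-1)/(4m)}$ on $h$, for all $\lambda,\mu$. Suitable parameters attain this rate in expectation, up to a factor $\log^5M$.*

*Proof.* The first two items follow from Propositions 2 and 3. Indeed, the jumps of $h_1$ are fixed, so $\|\sigma'\|$ can be kept bounded as $M\to\infty$.

For the third, change signs if necessary so that the jump at $x_0$ is upward. Apply Theorem 2 with $K=1$ and $A=\sqrt M$, for which $E=M^{1/(4m)}$. The upper bound is Theorem 1 with $d_1=C\log^2M$ and $d_2=CM^{1/(4m+1)}$. ∎

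**Remark 1.** The loss is not confined to rates faster than the usual Sobolev rate. Let $m=2$, and add $K=\lceil M^{1/5}\rceil$ upward unit jumps to $g$, placed as in Theorem 2. With probability tending to one, the mean-square error is at least $cM^{-58/75}$. Each summand alone is recovered with error $O(M^{-4/5}\log^2M)$.

### 5.2 Comparison with a Nonconvex Estimator

**Proposition 4 (An additive bound is achievable).** *Under the assumptions of the first item of Theorem 1, there is an estimator, depending only on $m$, $M$, $d_1$, and $d_2$, whose risk at $f=f_1+f_2$ is at most $C(d_1\log^2M+d_2)$.*

*Proof.* Let $K=\lceil Cd_1\log M\rceil$. Consider all sums of an element of $V$ with at most $K$ jumps and a combination of the first $\lfloor8d_2\rfloor$ eigenvectors of $Q$. By Propositions 2 and 3, some such sum $v$ satisfies $\|v-Pf\|^2\le C(d_1+d_2)$. The least-squares fit $\hat v$ over these sums satisfies

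$$
\|\hat v-Pf\|^2\le\|v-Pf\|^2+2\langle\xi,\hat v-v\rangle.
$$

The difference $\hat v-v$ lies in one of at most $M^K$ fixed subspaces of dimension at most $2K+1+8d_2$. The largest squared projection of $\xi$ onto these subspaces has expectation at most $C(K\log M+d_2)$. Young's inequality concludes. ∎

## 6 Conclusion

For noisy local averages and $M\gtrsim(d_1+d_2)^3$, we have determined, up to logarithms, how much accuracy the sparse-plus-smooth model can lose relative to its two constituents. The loss is polynomial and survives oracle tuning. Consequently, no additive oracle inequality holds at the level of generality of [1]. We have not determined the exact logarithmic factors, nor the corresponding exponents for higher-order TV penalties or other forward models.

## Appendix A: Proof of Theorem 2

We begin with a deterministic lemma.

**Lemma 2 (Vanishing of small solutions).** *For each $c_0>0$, there is $\alpha_0\in(0,1)$ with the following property. Suppose that $U\in W^{2p,\infty}(-2,2)$ satisfies*

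$$
|U|\le\alpha_0,\qquad |U^{(2p)}|\le2, \tag{14}
$$

*and that $(-1)^pUU^{(2p)}+c_0|U|\le0$ almost everywhere. Then $U=0$ on $[-1,1]$.*

*Proof.* Define

$$
\Phi=\sum_{j=0}^{p-1}(-1)^jU^{(p-1-j)}U^{(p+j)},\qquad r=\max_{0\le j<2p}|U^{(j)}|^{1/(2p-j)}.
$$

Then $|\Phi|\le pr^{2p+1}$, and

$$
\Phi'=(U^{(p)})^2-(-1)^pUU^{(2p)}\ge c_0|U|.
$$

By the interpolation inequalities for derivatives, $\sup r$ can be made arbitrarily small by decreasing $\alpha_0$. In particular, we may assume that $r<1/2$.

For $x\in[-1,3/2]$, we have

$$
\int_x^{x+r(x)}|U|\ge c\,r(x)^{2p+1}.
$$

Indeed, scaling reduces this to $r(x)=1$. The functions on $[0,1]$ with $\max_{j<2p}|U^{(j)}(0)|=1$ and $|U^{(2p)}|\le2$ form a compact subset of $C^{2p-1}$ that does not contain zero.

Suppose that $U(a_1)\ne0$ for some $a_1\in[-1,1]$. Reflection changes the sign of $\Phi$, so we may assume that $\Phi(a_1)\ge0$. Set $a_{i+1}=a_i+r(a_i)$ as long as $a_i\le3/2$. The preceding bounds give

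$$
\Phi(a_{i+1})^{1/(2p+1)}\ge\Phi(a_i)^{1/(2p+1)}+c'\,r(a_i),
$$

where $c'>0$ depends only on $p$ and $c_0$. For $i\ge2$, the steps are bounded below, because $p\,r(a_i)^{2p+1}\ge\Phi(a_2)>0$. Some $a_i$ therefore lies in $(3/2,2)$, and there $\Phi(a_i)^{1/(2p+1)}\ge c'/2$. This contradicts $|\Phi|\le pr^{2p+1}$ when $\alpha_0$ is small. ∎

**Lemma 3 (Stable version).** *Let $c_0,\alpha_0$ be as above. For each $\alpha>0$, there is $\tau>0$ such that (14) and*

$$
\int_{-2}^2\left((-1)^pUU^{(2p)}+c_0|U|\right)_+\le\tau
$$

*imply that $|U|\le\alpha$ on $[-1,1]$.*

*Proof.* Otherwise, take counterexamples with $\tau\to0$. A subsequence converges uniformly, and its derivatives of order $2p$ converge weakly-$*$. The limit satisfies the hypotheses of Lemma 2 but does not vanish on $[-1,1]$. ∎

We now prove Theorem 2. Constants may depend on its fixed data, and $o(1)$ refers to $w\to0$, which implies that $E\to\infty$.

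Suppose that, for some $\lambda,\mu$, we have $\|e\|^2\le\kappa E$, where $\kappa\in(0,1)$ will be chosen last. We derive a contradiction on an event of probability $1-o(1)$ that does not depend on $\lambda$ or $\mu$. The constants $c,C$ below do not depend on $\kappa$.

Set

$$
u=\hat s_2'-Ag',\qquad \Lambda=\lambda/\mu,\qquad \eta=q/\lambda,\qquad \eta_2=(-1)^pAg^{(2m-1)}/\Lambda.
$$

By (5) and (6),

$$
(-1)^pu^{(2p)}=\Lambda(\eta-\eta_2),\qquad |\eta|\le1. \tag{15}
$$

**Blocks with Drifting Noise**

Realize $W$ as $\mathcal IB$, where $B$ is a Brownian motion. A *block* is a grid interval whose number of bins is a multiple of $10(2m+1)$. A block $J=[a,a+\ell]$ is *drifting* if

$$
|B(x)-B(a)-b(x-a)/\sqrt\ell|\le\sqrt\ell\qquad(x\in J),
$$

where $b\ge25$ is a sufficiently large constant. The same inequality then holds for $W$. Disjoint blocks are drifting independently, with a probability $\pi_0>0$ that does not depend on $J$.

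Suppose that $J$ is drifting, that $\ell\le1/E$, that $f_1$ has no jump inside $J$, and that $\|e\|_J\le1$. We claim that

$$
\lambda\ge\sqrt\ell,\qquad \min_J|u|\le C\ell^{-3/2},\qquad \mu\ge c\ell^{2m}. \tag{16}
$$

For $x,x'\in J$ with $x'-x\ge\ell/5$, we have

$$
q(x)-q(x')\ge(b/5-3)\sqrt\ell\ge2\sqrt\ell.
$$

This proves the first bound. It also shows that $|q|$ cannot reach $\lambda$ in each of the first, third, and last fifths of $J$, since two of the three values would coincide. By (5), $\hat s_1$ is constant on one of these fifths, which we call $J'$.

On $J'$, we have $(\hat s-f)'=u$. The means of $\hat s-f$ on the two halves of $J'$ are those of $e$, so they differ by at most $C\ell^{-1/2}$. The mean value theorem gives the second bound.

Finally, let $\phi$ be the uniform B-spline of degree $2m$ with support $J'$, normalized to have maximum one. Then $\phi^{(2m)}\in V$ and $\int|\phi'|=2$. The drift condition gives $\langle\xi-e,\phi\rangle\ge(cb-3)\sqrt\ell\ge\sqrt\ell$. On the other hand, by (6),

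$$
|\langle\xi-e,\phi\rangle|=\mu\left|\langle e,\phi^{(2m)}\rangle+A\langle g^{(2m)},\phi\rangle\right|\le C\mu\ell^{1/2-2m},
$$

because $A\le E^{2m}\le\ell^{-2m}$. This proves (16).

**Bounds on the Parameters**

Let $C_1=16/\pi_0$. For each $t\in\{1,\sqrt w,1/E\}$, tile $[0,1]$, up to a remainder, by blocks of a common length in $[t/(2C_1E),t/(C_1E)]$. This is possible because $M\ge CE^2$.

By Hoeffding's inequality and a union bound, with probability at least $1-CE^2\exp(-cE)$, every interval of length $t$ contains at least $4E$ drifting blocks. At most $E$ blocks have $\|e\|_J>1$. At most $K+K_0\le2E$ blocks have a jump inside. Hence, every interval of length $t$ contains a block to which (16) applies.

The choice $t=1$ gives

$$
\lambda\ge cE^{-1/2},\qquad \mu\ge cE^{-2m}. \tag{17}
$$

For the other two values of $t$, every interval of length $t$ contains a point at which $|u|\le C(E/t)^{3/2}$. Let $\omega$ be the modulus of continuity of $u^{(2p)}$. Compare $u$ locally with its Taylor polynomial of degree $2p$, and use $2p+1$ such points separated by at least $t$. This gives

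$$
\|u\|_\infty\le C\left((E/t)^{3/2}+t^{2p}\omega(t)\right).
$$

With probability $1-o(1)$, the oscillation of $W$ is at most one on every interval of length $1/E$. Then $\omega(1/E)\le2/\mu+CA/E\le CE^{2m}$. For $t=\sqrt w$, we use $\omega\le C(\Lambda+A)$ and the bound $(E/t)^{3/2}\le Aw$, which follows from (9). Thus,

$$
\|u\|_\infty\le CE^3,\qquad \|u\|_\infty\le Cw(\Lambda+A). \tag{18}
$$

By (11), we can fix $G\in(0,\|g^{(2m-1)}\|_\infty)$ and $c_0,t_0>0$ such that

$$
|g^{(2m-1)}|\le(1-2c_0)G\quad\text{on }[x_0-2t_0,x_0+2t_0]\subset(0,1).
$$

Test (15) against a fixed $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_{L_1}=1$ and $|\int g^{(2m-1)}\psi|\ge G$. With (18), this gives $AG\le\Lambda+Cw(\Lambda+A)$, so that $\Lambda\ge(G-o(1))A$. Using (10) and (17), we conclude that

$$
\Lambda\ge cA,\qquad \lambda\ge c\lambda_*,\qquad \|u\|_\infty\le Cw\Lambda. \tag{19}
$$

Moreover, $|\eta_2|\le1-c_0$ on $[x_0-2t_0,x_0+2t_0]$.

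**Saturation Along the Staircase**

Let $\Delta=w/K$. By (9), $E^2\Delta\ge\max\{K,E/K\}\ge\sqrt E$.

On each side of $x_j$, choose a grid interval of length at least $E^{-2}$ that lies within distance $3E^{-2}$ of $x_j$. By (18), the mean of $\hat s_1$ on the right interval exceeds its mean on the left interval by at least

$$
E^2-CE^{-2}\|u\|_\infty-2E\|e\|\ge E^2-CE^{3/2}>0.
$$

By (5), $q$ therefore equals $\lambda$ somewhere in $J_j=[x_j-\Delta,x_j+\Delta]$.

On any interval $J$, we have $\operatorname{osc}_Jq\le|J|^{1/2}\|e\|_J+\operatorname{osc}_JW$. If $|J|\le2\Delta$, then (9) gives

$$
\mathbb E\operatorname{osc}_JW\le C\sqrt\Delta=C\lambda_*\sqrt{K/E}\le Cw^{1/4}\lambda_*.
$$

For any fixed finite family of such intervals, Markov's inequality shows that

$$
\text{the average of }\operatorname{osc}_JW\text{ over the family is at most }w^{1/8}\lambda_*, \tag{20}
$$

except with probability $Cw^{1/8}$. Apply this to the intervals $J_j$. With (19), we obtain

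$$
\frac1w\int_{x_0}^{x_0+w}(1-\eta)\le\frac1{K\lambda}\sum_j\operatorname{osc}_{J_j}q\le\frac{2\sqrt w\,\|e\|}{K\lambda}+o(1)\le C\sqrt\kappa+o(1). \tag{21}
$$

**Descent to the Scale of the Staircase**

For the scales $t=2^iw\le t_0$ with $i\ge0$, define on $[-2,2]$

$$
U_t(x)=\frac{u(x_0+tx)}{\Lambda t^{2p}},\qquad \eta_t(x)=\eta(x_0+tx).
$$

By (15) and the bound on $\eta_2$, we have $|U_t^{(2p)}|\le2$ and

$$
\left((-1)^pU_tU_t^{(2p)}+c_0|U_t|\right)_+\le\eta_tU_t+|U_t|. \tag{22}
$$

Let $n$ be a large fixed integer. Tile $[0,1]$, up to a remainder, by grid intervals that have an even number of bins and a common length $\Delta'\in[\Delta/(2n),\Delta/n]$. We call them *cells*. For each $t$, impose (20) on the cells contained in $[x_0-2t,x_0+2t]$. There are $O(\log(1/w))$ scales, so the total failure probability is $o(1)$.

We claim that, if $|U_t|\le\alpha_0$ on $[-2,2]$, then

$$
\int_{-2}^2\left(\eta_tU_t+|U_t|\right)\le\frac Cn+Cn\sqrt\kappa+o(1), \tag{23}
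$$

uniformly in $t$, with $C$ independent of $n$.

The cells with a jump of $f_1$ inside, together with the two incomplete cells at the ends, have total length at most $Cw/n$. They contribute at most $C/n$.

On any other cell $J$, let $\phi_J$ be the symmetric tent function with integral one. Since $\phi_J'\in V$,

$$
\int\phi_Ju+\int\phi_J\,\mathrm D\hat s_1=-\langle\phi_J',e\rangle.
$$

By (14), $U_t$ is $C$-Lipschitz. On the rescaled cell, it therefore differs from $-(\Lambda t^{2p})^{-1}\int\phi_J\,\mathrm D\hat s_1$ by at most

$$
r_J=C\frac{\Delta'}t+C\frac{\|e\|_J}{(\Delta')^{3/2}\Lambda t^{2p}}.
$$

If $|U_t(x)|>r_J$ at a point of the rescaled cell, then $\int\phi_J\,\mathrm D\hat s_1$ has the sign opposite to that of $U_t(x)$. By (5), $\eta$ then takes the value $-\operatorname{sign}U_t(x)$ somewhere in $J$. In all cases,

$$
\eta_tU_t+|U_t|\le2r_J+\operatorname{osc}_J\eta
$$

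on the rescaled cell.

There are at most $4t/\Delta'$ cells, each of rescaled length $\Delta'/t$. By the Cauchy–Schwarz inequality and (20), their total contribution is at most

$$
C\frac{\Delta'}t+C\frac{\|e\|}{\Lambda\Delta't^{2p+1/2}}+C\frac{\Delta'\|e\|}{\lambda\sqrt t}+o(1).
$$

Now use $t\ge w$, (19), and the identity $\sqrt E=Aw^{2m-1/2}/K$. The three terms are at most $C/n$, $Cn\sqrt\kappa$, and $C\sqrt\kappa$, respectively. This proves (23).

Fix a nonnegative $\psi_0\in C_c^\infty(0,1)$ with integral one. Choose $\alpha\le2^{-2p}\alpha_0$ such that $\alpha\|\psi_0^{(2p)}\|_{L_1}<c_0/2$, and let $\tau$ be given by Lemma 3. Choose $n$ large, and then $\kappa$ small, so that the right-hand side of (23) is below $\tau$ for small $w$.

At the largest scale, (19) gives $|U_t|\le Cw\le\alpha_0$. Whenever $|U_t|\le\alpha_0$ on $[-2,2]$, Lemma 3, (22), and (23) give $|U_t|\le\alpha$ on $[-1,1]$. This implies that $|U_{t/2}|\le\alpha_0$ on $[-2,2]$. By induction,

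$$
|U_w|\le\alpha\qquad\text{on }[-1,1].
$$

**Contradiction**

Test the rescaled form of (15) against $\psi_0$. By (21),

$$
\frac{c_0}2>(-1)^p\int U_w\psi_0^{(2p)}=\int\psi_0(x)\,(\eta-\eta_2)(x_0+wx)\,\mathrm dx\ge c_0-C\sqrt\kappa-o(1).
$$

This is impossible for sufficiently small $\kappa$ and $w$. Theorem 2 follows with $c=\kappa$. ∎

## Appendix B: Proof of Theorem 1

**Lower Bound**

Fix a nonzero $g\in C_c^\infty(0,1/4)$ and let $x_0=1/2$, so that (11) holds. Take

$$
K=\left\lfloor\frac{d_1}{C_2\log^2M}\right\rfloor,\qquad A=c_2d_2^{2m+1/2},\qquad f_2=Ag.
$$

Let $f_1$ have exactly $K$ jumps, of height $E^2$, at the points specified in Theorem 2. We fix $C_2$ large and $c_2$ small, and then take the constant $C$ of Theorem 1 sufficiently large.

The assumptions give $K\ge1$ and $A^2/K^3\ge c\log^6M$. Thus, $w$ is small and all jumps lie in $[1/2,3/4]$. Since the jumps are upward, an interpolated trapezoid provides a certificate with $\|\sigma'\|$ bounded by an absolute constant. Propositions 2 and 3 then give $R_1(f_1)\le d_1$ and $R_2(f_2)\le d_2$.

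Both exponents of $K$ in $E(K,A)$ are less than one. Consequently,

$$
c(\log M)^{-2}\Psi(d_1,d_2)\le E\le(d_1+d_2)^{3/2}.
$$

Theorem 2 applies and proves the second item.

**Correction of Moments**

For the upper bound, we need a certificate that is close to $q_2$ in the norm $\|\cdot\|_*$. Suppose that $h$ is orthogonal to the polynomials of degree less than $p$ on every interval $J$ of a partition. Taylor's formula gives

$$
\|h\|_*^2\le C\sum_J|J|^{2p-1}\|h\|_{L_1(J)}^2. \tag{24}
$$

The next lemma produces this orthogonality while preserving the nodal values where $\chi=1$.

**Lemma 4 (Moment correction).** *There is $\theta_0>0$ with the following property. Let $J$ be a grid interval with at least $1/\theta_0$ bins. Let $\chi\in\mathcal G$ satisfy $0\le\chi\le1$ and $\int_J\chi\le\theta_0|J|$. For every $h\in L_1(J)$, there is $\beta\in\mathcal G$, vanishing outside the interior of $J$, such that $h-\mathcal I[(1-\chi)\beta]$ is orthogonal on $J$ to the polynomials of degree less than $p$, and*

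$$
\|\beta\|_\infty+|J|\,\|\beta'\|_\infty\le C|J|^{-1}\|h\|_{L_1(J)}.
$$

*Proof.* Rescale $J$ to $[0,1]$, and seek $\beta=\mathcal I[x(1-x)\pi(x)]$ with $\deg\pi<p$. The map from $\pi$ to the first $p$ moments of $x(1-x)\pi$ is invertible, since its matrix is a Gram matrix. Replacing $x(1-x)\pi$ by $\mathcal I[(1-\chi)\beta]$ changes this map by at most $C\theta_0$ in norm. For small $\theta_0$, the inverse remains uniformly bounded. ∎

**Choice of the Parameters**

Take $t_1,\sigma,t_2,z$ from Propositions 2 and 3. Set

$$
K=Cd_1\log M,\qquad A=\max\{Cd_2^{2m+1/2},K^{3/2}\}.
$$

The jump set $X$ of $t_1$ then satisfies $|X|\le K$, while $\|\sigma'\|\le K$ and $\|z\|\le A$. Let $E,w$ be given by (8). We have

$$
\|P(f-t_1-t_2)\|^2\le CE,\qquad E\le C\log M\cdot\max\{d_1,\Psi(d_1,d_2)\}. \tag{25}
$$

Choose $\lambda=\lambda_*$ and $\mu=\lambda/(8A)$. Then $|q_2|\le\lambda/8$ and $\|q_2'\|\le1$, and $q_2$ vanishes at both endpoints. By (10), $\mu\ge E^{-2m}/8$.

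We work on the event $Z\le Z_0$. Let $\theta>0$ be a small constant and set $\ell=\theta^2/(EZ_0^2)$. The assumption on $M$ gives $E\le C\sqrt M\log M$. By (8), either $w=1$ or $1/w\le A^{1/(2m)}\le Cd_2^{9/8}$, so that $K/w\le CM^{17/24}\log M$. Thus, both $M\ell$ and $M\theta w/K$ are as large as we need.

**Cancellation of the Noise**

Partition $[0,1]$ into grid intervals with lengths in $[\ell/3,\ell]$. Let $\bar W$ interpolate $W$ linearly at their endpoints. Apply Lemma 4, with $\chi=0$, to $\bar W-W$ on each interval, and call the corrected function $h_0$. With constants independent of $\theta$,

$$
\|h_0\|_\infty\le CZ_0\sqrt\ell,\qquad \|\xi+h_0'\|_\infty\le CZ_0/\sqrt\ell,\qquad \|h_0\|_*^2\le CZ_0^2\ell^{2m-1}.
$$

Let $q_0=q_2+h_0$. Since $Z_0\sqrt\ell=\theta E^{-1/2}\le\theta\lambda$, we have $|q_0|\le\lambda/4$ for small $\theta$. The first two bounds show that $q_0$ satisfies the hypothesis of Lemma 1 with $H=CZ_0$, again with $C$ independent of $\theta$. Finally, $\mu^{-1}\le8\ell^{-2m}$, so that, for fixed $\theta$,

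$$
\|\xi+q_0'\|^2+\mu^{-1}\|q_0-q_2\|_*^2\le CE\log^2M. \tag{26}
$$

**Interpolation of the Signs**

Apply Lemma 1 to $q_0$, with $X'$ the union of $X$ and the endpoints of the preceding partition. For small $\theta$, we obtain

$$
|\bar q|\le\lambda/4,\qquad \Theta\le\lambda/4,\qquad \|\bar q'\|^2+\|\Theta'\|^2\le CE\log^3M.
$$

Choose a multiple $\Delta$ of $1/M$ in $[\theta w/(2K),\theta w/K]$, and set

$$
\chi=\mathcal I\left[(1-\operatorname{dist}(\cdot,X)/\Delta)_+\right],\qquad h_1=\mathcal I\left[\chi\big(\sigma(\lambda-\Theta)-\bar q\big)\right].
$$

Then $\int\chi\le\theta w$, $\|\chi'\|^2\le2K/\Delta$, and $\|h_1\|_{L_1}\le2\theta\lambda w$.

Now partition $[0,1]$ into grid intervals with lengths in $[w/3,w]$. Apply Lemma 4 to $h_1$ on each of them, and let $\beta$ be the sum of the corrections. For small $\theta$, we have $|\beta|\le\lambda/2$ and $\|\beta'\|^2\le C\lambda^2/w$. Define

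$$
h_2=h_1-\mathcal I[(1-\chi)\beta],\qquad \tilde q=q_0+h_2.
$$

At every node,

$$
\tilde q=(q_0-\bar q)+(1-\chi)(\bar q-\beta)+\chi\sigma(\lambda-\Theta).
$$

Since $|q_0-\bar q|\le\Theta$ and $|\bar q-\beta|\le3\lambda/4\le\lambda-\Theta$, we have $|\tilde q|\le\lambda$. Moreover, $\tilde q=\lambda\sigma$ on $X$, and $\tilde q$ vanishes at $0$ and $1$. It is therefore a certificate for $t_1$.

**Upper Bound**

By (24) and (10),

$$
\mu^{-1}\|h_2\|_*^2\le C\mu^{-1}\lambda^2w^{2m-1}\le CE.
$$

The product rule for nodal differences and the identity $\lambda^2K^2/w=E$ give

$$
\|h_2'\|^2\le C\left(\lambda^2\|\chi'\|^2+\lambda^2\|\sigma'\|^2+\|\Theta'\|^2+\|\bar q'\|^2+\|\beta'\|^2\right)\le CE\log^3M.
$$

Together with (25) and (26), Proposition 1 yields $\|e\|^2\le CE\log^3M$ on the event $Z\le Z_0$. The complementary event contributes at most $C$ to the risk. The first item now follows from (25). ∎
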